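\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bj}{\mathbf{j}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\title{Exchanging operators: A short proof of the Meta-ANOVA screening theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A functional ANOVA model is easy to interpret only if it has few interactions.
The Meta-ANOVA algorithm of Choi, Park, Park, Kim and Kim decides which ones to discard by means of a screening theorem: the interactions strictly containing a set of features all vanish exactly when an importance score, built from one mixed partial derivative, is zero.
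We give a short proof of this theorem.
Differentiating in a variable and centering in that variable annihilate the same functions, so one can be exchanged for the other, one variable at a time.
Both directions then follow from a single chain of equivalences, for continuous and binary features alike.
The only fact used from calculus is that a function with zero derivative on an interval is constant.
We also state the assumptions that the original formulation leaves implicit, and show that it is false without them.
\end{abstract}

\section{Introduction}

Accurate prediction models are often hard to read.
A common remedy is to express a model $f_0$ through its functional ANOVA decomposition
\[
f_0(\bx)=\beta_0+\sum_{l} f_l(x_l)+\sum_{l<m} f_{lm}(x_l,x_m)+\cdots
\]
and to inspect the terms separately.
With $p$ features there are $2^p$ terms, so most of them have to be discarded before anything is fitted.

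Meta-ANOVA (\cite{choi}) attaches an importance score $I(\bj)$ to each set $\bj$ of features for this purpose.
The main theorem of that paper, Theorem 3.1 of \cite{choi}, says that $I(\bj)=0$ if and only if every interaction strictly containing $\bj$ is zero.
We call it the screening theorem.

In this paper, we derive the screening theorem from one observation.
The score is defined by differentiation, the interactions are defined by centering, and in one variable both operations have the constants as their kernel.
The theorem asks only whether certain functions vanish, so no formula expressing the interactions through derivatives is needed.

Our contributions are the following.
\begin{itemize}
\item We prove both directions of the screening theorem at once from an elementary exchange lemma. The whole proof is in Section \ref{proof:main} and relies on no cited result.
\item The same proof covers every choice of centering measures and every mixture of continuous and binary features.
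\item We show that the theorem needs full support of the input distributions. Given full support, it holds if the mixed derivative is continuous. For inputs with positive densities, existence of the derivatives is enough.
\end{itemize}

Section \ref{sec:related} discusses earlier arguments, Section \ref{sec:method} states the results, and Section \ref{sec:conclusion} concludes.
All proofs are in Appendix \ref{app:proofs}.

\section{Related works}
\label{sec:related}

Two lines of work bear on the screening theorem.
The first studies the algebra of decompositions, and the second relates their terms to derivatives.

\subsection{Decompositions of multivariate functions}

Kuo, Sloan, Wasilkowski and Wo\'zniakowski (\cite{kuo}) construct the ANOVA and anchored decompositions from commuting projections.
They prove a minimality theorem: if some decomposition has no term containing a given set, then these decompositions have none either.
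Our operators $C_l$ and $\Delta_l$ are the complements of their projections.
The identity (\ref{eq:superset}) below is also standard, and underlies the superset importance of \cite{hooker,liu}.
A definition of interaction that refers to no particular decomposition appears in \cite{friedman,sorokina}.

\subsection{Derivative-based screening}

Mixed derivatives serve as a criterion for interaction in \cite{friedman}, and their relation to mixed differences is classical (\cite{bogel}).
For independent inputs, \cite{roustant} bounds superset importance by a mean squared mixed derivative through Poincar\'e inequalities, and \cite{lamboni} writes sums of ANOVA terms as integrals of mixed derivatives against explicit kernels.

Apart from \cite{choi}, the closest work is that of Ba, Melnyk, Wald and Steidl (\cite{ba}).
Their Theorem 2.5 combines Taylor expansions with the minimality theorem to show that a vanishing mixed second derivative removes all terms containing the two variables.
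Their Theorem 2.6 bounds anchored and Lebesgue ANOVA terms by mixed derivatives of any order.
For those decompositions and $f_0\in C^{|\bj|+1}$, it yields the `if' direction of the screening theorem.

The argument in Section A.1 of \cite{choi} integrates $D_{\bj}f_0$ over a box and equates the result with $f_0(\bx_{\bj},\bx_{\bj^c})-f_0(\mathbf{0}_{\bj},\bx_{\bj^c})$.

\begin{remark}
That equality is valid for $|\bj|=1$ but not for larger sets.
For $f_0(\bx)=x_1x_3$ and $\bj=\{1,2\}$, the integral is $0$ and the difference is $x_1x_3$.
\end{remark}

The argument can be repaired, and the repair is the shortest complete proof that we can assemble from the literature.
It has three parts.
One evaluates the integral as an alternating sum over the $2^{|\bj|}$ corners of the box, passes from this representation to the ANOVA terms by the minimality theorem, and proves the converse separately by differentiating the decomposition.
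Binary features receive a further inclusion--exclusion argument in Section A.4 of \cite{choi}.
The proof below uses none of these steps.

\section{Proposed proof}
\label{sec:method}

Section \ref{sec:importance} states the screening theorem, Section \ref{sec:exchange} presents the lemma that proves it, and Section \ref{sec:assumptions} examines the assumptions.
Features are continuous until Section \ref{app:binary}.

\subsection{Importance score for interactions}
\label{sec:importance}

Let $f_0:[0,1]^p\to\mathbb{R}$ and $[p]=\{1,\ldots,p\}$.
For $\bu\subseteq[p]$, put $\bx_{\bu}=(x_l,\,l\in\bu)$.
As in \cite{choi}, $\bu>\bj$ means $\bu\supsetneq\bj$.
A function is \emph{free of} some coordinates if its value does not depend on them.

Fix arbitrary probability measures $\mu_1,\ldots,\mu_p$ on $[0,1]$.
A functional ANOVA decomposition of $f_0$ is a representation
\begin{equation}
\label{eq:anova}
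f_0(\bx)=\sum_{\bu\subseteq[p]}f_{\bu}(\bx_{\bu})
\end{equation}
whose terms satisfy the identifiability condition
\begin{equation}
\label{eq:centered}
\int f_{\bu}(\bx_{\bu})\,\mu_l(dx_l)=0
\qquad\text{for all } l\in\bu \text{ and all } \bx_{\bu\setminus\{l\}}.
\end{equation}
This is the condition adopted in Section D of \cite{choi}, where the $\mu_l$ are the empirical marginals.

Let $D_l=\partial/\partial x_l$, taken one-sided at the endpoints, and let $D_{\bu}$ be the composition of the $D_l$, $l\in\bu$, in a fixed order.
Following \cite{choi}, we suppose throughout that every $D_{\bu}f_0$ exists everywhere.
Let $\bX$ be a random input whose coordinates may be dependent, and let $\PP_{\bu}$ be the law of $\bX_{\bu}$.
For independent $A\sim\PP_{\bj}$ and $B,B'\sim\PP_{\bj^c}$, the importance score is
\begin{equation}
\label{eq:score}
I(\bj)=\EE\left[\operatorname{Var}\{D_{\bj}f_0(A,B)\mid A\}\right]
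=\tfrac12\,\EE\left[\{D_{\bj}f_0(A,B)-D_{\bj}f_0(A,B')\}^2\right].
\end{equation}
A law on a cube has \emph{full support} if every nonempty open subset has positive probability.

\begin{theorem}[Screening theorem]
\label{thm:main}
Let $\bj\subseteq[p]$.
Suppose that $\PP_{\bj}$ and $\PP_{\bj^c}$ have full support and that $D_{\bj}f_0$ is continuous.
Then, in any decomposition satisfying (\ref{eq:anova}) and (\ref{eq:centered}),
\[
f_{\bu}\equiv0\ \text{ for all }\bu>\bj
\qquad\text{if and only if}\qquad
I(\bj)=0.
\]
\end{theorem}

The two hypotheses are not printed in the statement in \cite{choi}.
Its proof passes from zero variance to constancy without comment, and continuity follows from the smoothness assumed in its Section 3.2.
Neither hypothesis can simply be deleted, as Proposition \ref{prop:sharp} shows.

The proof in \cite{choi} understands the absence of an interaction in the sense of \cite{sorokina}, with no identifiability condition.
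That reading is condition (iii) of the next corollary, which we prove in Section \ref{proof:cor}.

\begin{corollary}
\label{cor:free}
Under the hypotheses of Theorem \ref{thm:main}, the following are equivalent.
\begin{itemize}
\item[(i)] $I(\bj)=0$.
\item[(ii)] Some representation (\ref{eq:anova}), not necessarily satisfying (\ref{eq:centered}), has $f_{\bu}\equiv0$ for all $\bu>\bj$.
\item[(iii)] For every $\bu>\bj$, we can write $f_0=\sum_{l\in\bu}g_l$ with $g_l$ free of $x_l$.
\end{itemize}
\end{corollary}

\subsection{Exchanging operators}
\label{sec:exchange}

Consider differentiation, centering and differencing in the coordinate $x_l$:
\[
D_lg=\frac{\partial g}{\partial x_l},\qquad
C_lg=g-\int g\,\mu_l(dx_l),\qquad
\Delta_lg=g-g|_{x_l=0}.
\]
Each is linear and treats the other coordinates as parameters.
If $T_l$ is any of the three and $T_lg$ is defined everywhere, then
\begin{equation}
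\label{eq:kernel}
T_lg\equiv0\iff g\text{ is free of }x_l.
\end{equation}
For $D_l$ this is the mean value theorem, and for the other two it is immediate.
Write $C_{\bu}$ and $\Delta_{\bu}$ for the compositions over $l\in\bu$.
The $\Delta_l$ commute with one another, since substitutions in different coordinates do.

\begin{lemma}[Exchange lemma]
\label{lem:exchange}
Let $\bu=\{l_1,\ldots,l_k\}$ have $k$ elements, and choose $T_l\in\{D_l,C_l,\Delta_l\}$ for each $l\in\bu$.
If $T_{l_1}\cdots T_{l_k}g$ is defined everywhere, then
\[
T_{l_1}\cdots T_{l_k}g\equiv0\iff\Delta_{\bu}g\equiv0.
\]
\end{lemma}

Thus neither the choice of the operators nor their order affects whether the composition vanishes.
This is an analogue of the familiar fact that the kernel of a tensor product of linear maps is determined by the kernels of its factors.
To prove Theorem \ref{thm:main}, we exchange $\Delta_{\bu\setminus\bj}D_{\bj}$ for $C_{\bu}$.
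The lemma and the theorem are both proved in Section \ref{proof:main}.

\subsection{Remarks about the assumptions}
\label{sec:assumptions}

Full support and continuity are used once, to pass from $I(\bj)=0$ to a statement about every point of the cube.
The counterexamples in Section \ref{proof:sharp} show that this step needs assumptions.

\begin{proposition}
\label{prop:sharp}
(a) If $\bj\ne[p]$ and either $\PP_{\bj}$ or $\PP_{\bj^c}$ lacks full support, then some $f_0\in C^\infty$ has $I(\bj)=0$ and $f_{[p]}\not\equiv0$.

(b) There are an input law of full support on $[0,1]^2$ and a function $f_0$, with every $D_{\bu}f_0$ existing everywhere, such that $I(\{1\})=0$ and $f_{\{1,2\}}\not\equiv0$.
\end{proposition}

The law in (b) is singular.
For inputs with positive densities, nothing is required of $f_0$ beyond the existence of derivatives assumed in \cite{choi}.
Section \ref{proof:rough} obtains this supplement from the same exchange argument.

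\begin{theorem}
\label{thm:rough}
If $\PP_{\bj}$ and $\PP_{\bj^c}$ have Lebesgue densities that are positive almost everywhere, then Theorem \ref{thm:main} and Corollary \ref{cor:free} hold without the continuity of $D_{\bj}f_0$.
\end{theorem}

\section{Conclusion}
\label{sec:conclusion}

The screening theorem holds because differentiation and centering have the same kernel in each variable.
The resulting proof never integrates a derivative, differentiates an integral, reorders partial derivatives or differentiates an ANOVA term.
It is qualitative.
It does not bound the interactions when $I(\bj)$ is small but positive, and the rates for estimating $I(\bj)$ in Section 3.2 of \cite{choi} are a separate question that we have not treated.

\appendix

\section{Proofs}
\label{app:proofs}

\subsection{Proof of Theorem \ref{thm:main}}
\label{proof:main}

\textit{(Proof of Lemma \ref{lem:exchange})}

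We use induction on $k$, the case $k=0$ being trivial.
Put $l=l_1$ and $S=T_{l_2}\cdots T_{l_k}$.
Since $x_l$ is only a parameter for $S$, we may set $x_l=0$ before or after applying $S$.
By linearity, $S\Delta_lg$ is therefore defined and equals $\Delta_lSg$.
Hence
\begin{equation}
\label{eq:induction}
T_lSg\equiv0\iff\Delta_lSg\equiv0\iff S\Delta_lg\equiv0\iff\Delta_{\bu}g\equiv0,
\end{equation}
where the first step is (\ref{eq:kernel}) and the last is the induction hypothesis applied to $\Delta_lg$. $\square$

\medskip
\noindent\textit{(Proof of Theorem \ref{thm:main})}

By (\ref{eq:centered}), $C_lf_{\bv}=f_{\bv}$ if $l\in\bv$, while $C_lf_{\bv}=0$ if $l\notin\bv$.
So $C_{\bu}f_0$ is defined everywhere, and
\begin{equation}
\label{eq:superset}
C_{\bu}f_0=\sum_{\bv\supseteq\bu}f_{\bv}.
\end{equation}
Now
\begin{align}
I(\bj)=0
&\iff D_{\bj}f_0\text{ is free of }\bx_{\bj^c}\label{eq:s1}\\
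&\iff \Delta_{\bu\setminus\bj}D_{\bj}f_0\equiv0\ \text{ for all }\bu>\bj\label{eq:s2}\\
&\iff C_{\bu}f_0\equiv0\ \text{ for all }\bu>\bj\label{eq:s3}\\
&\iff f_{\bu}\equiv0\ \text{ for all }\bu>\bj.\label{eq:s4}
\end{align}
Step (\ref{eq:s1}) follows from (\ref{eq:score}), because a nonnegative continuous function has mean zero under a law of full support exactly when it is identically zero.
Step (\ref{eq:s2}) is (\ref{eq:kernel}); for the backward direction take $\bu=\bj\cup\{l\}$ with $l\notin\bj$.
Step (\ref{eq:s3}) is Lemma \ref{lem:exchange}.
Step (\ref{eq:s4}) follows from (\ref{eq:superset}); for the forward direction, a maximal $\bu>\bj$ with $f_{\bu}\not\equiv0$ would give $C_{\bu}f_0=f_{\bu}\not\equiv0$. $\square$

\subsection{Proof of Corollary \ref{cor:free}}
\label{proof:cor}

(i)$\Rightarrow$(ii).
Expanding $f_0=\prod_{l=1}^p\{\Delta_l+(\mathrm{Id}-\Delta_l)\}f_0$ gives a representation (\ref{eq:anova}) whose term $f_{\bu}$ vanishes whenever $x_l=0$ for some $l\in\bu$.
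This is (\ref{eq:centered}) with every $\mu_l$ the point mass at $0$, so Theorem \ref{thm:main} applies.

(ii)$\Rightarrow$(iii).
If $\bu>\bj$, every nonzero term $f_{\bv}$ has $\bv\not\supseteq\bu$, so it is free of some $x_l$ with $l\in\bu$.
Group the terms accordingly.

(iii)$\Rightarrow$(i).
For each $\bu>\bj$, the operator $\Delta_{\bu}$ annihilates every $g_l$, and hence $f_0$.
Lemma \ref{lem:exchange} gives the right side of (\ref{eq:s2}), so $I(\bj)=0$. $\square$

\subsection{Proof of Proposition \ref{prop:sharp}}
\label{proof:sharp}

Both examples are continuous functions, so a decomposition satisfying (\ref{eq:centered}) is obtained by expanding $\prod_{l}\{C_l+(\mathrm{Id}-C_l)\}f_0$.

(a) Some nonempty open set $U\subset(0,1)^p$ is null for $\PP_{\bj}\otimes\PP_{\bj^c}$.
Let $f_0\not\equiv0$ be smooth with compact support in $U$.
Then $D_{\bj}f_0(A,B)=0$ almost surely, so $I(\bj)=0$.
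Since $f_0$ vanishes whenever a coordinate is $0$, we have $\Delta_{[p]}f_0=f_0\not\equiv0$.
By (\ref{eq:superset}) and Lemma \ref{lem:exchange}, $f_{[p]}=C_{[p]}f_0\not\equiv0$.

(b) By \cite{pompeiu}, there is a strictly increasing, everywhere differentiable function $\varphi$ on $[0,1]$ whose derivative vanishes on a dense set.
Let $X_1$ take its values in a countable dense subset of that set, each with positive probability, and let $X_2$ be uniform and independent of $X_1$.
For $f_0(\bx)=\varphi(x_1)x_2$, every $D_{\bu}f_0$ exists and $D_1f_0(\bX)=0$ almost surely.
So $I(\{1\})=0$, whereas $f_{\{1,2\}}=(C_1\varphi)(C_2x_2)\not\equiv0$. $\square$

\subsection{Proof of Theorem \ref{thm:rough}}
\label{proof:rough}

Only the forward direction of (\ref{eq:s1}) needs a new argument.
Here ``a.e.'' refers to Lebesgue measure, and $I(\bj)\in[0,\infty]$ is given by the last expression in (\ref{eq:score}).
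We use two classical facts.
\begin{itemize}
\item[(F1)] If $\varphi$ is differentiable at every point of $[0,1]$ and $\varphi'$ is integrable, then $\varphi(t)-\varphi(0)=\int_0^t\varphi'$ (Theorem 7.21 of \cite{rudin}).
In particular, such a $\varphi$ is constant if $\varphi'=0$ a.e.
\item[(F2)] A function on a cube that is continuous in each coordinate separately is Borel, and it vanishes everywhere if it vanishes a.e.
\end{itemize}
Both parts of (F2) follow by induction on the dimension.
For the first, the function is the pointwise limit of its piecewise linear interpolants in $x_1$.
For the second, Fubini's theorem and the induction hypothesis show that the section at $x_1=t$ is identically zero for almost every $t$, and continuity in $x_1$ extends this to every $t$.

Let $g(a,b,b')=f_0(a,b)-f_0(a,b')$, where $a\in[0,1]^{\bj}$ and $b,b'\in[0,1]^{\bj^c}$.
Since every $D_lf_0$ exists, $g$ is separately continuous and hence Borel.
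Its differences are Borel too, and so are their derivatives, being limits of difference quotients.

Suppose that $I(\bj)=0$.
By (\ref{eq:score}) and the positivity of the densities, $D_{\bj}g=0$ a.e.
For Borel $h$ with $D_lh$ defined everywhere, Fubini's theorem and (F1) show that $D_lh=0$ a.e.\ implies $\Delta_lh=0$ a.e.
So, when all the $T_l$ are derivatives, the forward implications in (\ref{eq:induction}) hold with ``$=0$ a.e.'' in place of ``$\equiv0$''.
They give $\Delta_{\bj}g=0$ a.e.
This function is separately continuous, so $\Delta_{\bj}g\equiv0$ by (F2).
Lemma \ref{lem:exchange} now gives $D_{\bj}g\equiv0$, which says that $D_{\bj}f_0$ is free of $\bx_{\bj^c}$. $\square$

\subsection{Extension of Theorem \ref{thm:main} to binary input features}
\label{app:binary}

Let some or all of the coordinates range over $\{0,1\}$, and for those coordinates put $D_lg=g|_{x_l=1}-g|_{x_l=0}$.
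This operator is linear, treats the other coordinates as parameters and satisfies (\ref{eq:kernel}).
Section \ref{proof:main} uses no other property of $D_l$.
Theorem \ref{thm:main} therefore holds with the same proof, where support and continuity refer to the new product space.

When all features are binary, the multilinear expansion $f_0(\bx)=\sum_{\bu}\beta_{\bu}\prod_{l\in\bu}x_l$ satisfies (\ref{eq:centered}) with every $\mu_l$ the point mass at $0$.
Steps (\ref{eq:s2})--(\ref{eq:s4}) then say that the partial difference $D_{\bj}f_0$ is constant if and only if $\beta_{\bu}=0$ for all $\bu>\bj$.
This is the criterion of Section A.4 of \cite{choi}.

\end{document}
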